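# The price of fitting propensity score weights on the controls alone in case–control studies

Claude

*Autonomous unpublished manuscript*

## Abstract

In case–control studies, propensity score weights are usually fit in the controls and then summed over the cases. We determine how accurate any estimator of this form can be for the marginal risk ratio and the risk ratio among the treated. We assume control exchangeability, comparable numbers of cases and controls, and control densities on $[0,1]^d$ that are $\alpha$-Hölder and bounded away from zero. There is no outcome model. Overlap is measured by an exponent $\gamma$: a region holding a fraction $v$ of the controls holds at most a fraction $Kv^\gamma$ of the cases. Writing $s=\alpha/d$, we find the exact minimax rates over all estimators and over control-fitted weighting estimators for every $s$ and $\gamma$. When $\gamma<1/2$ and $\gamma\le s$, these rates are $N^{-(s+\gamma)/(2s+1)}$ and $N^{-s/(2s+1-2\gamma)}$, respectively. Control-fitted weighting loses a power of $N$ exactly when $\gamma<\min\{1/2,\,2s/(2s+1)\}$, and it can require almost the square of the optimal sample size. Choosing among $N^{o(1)}$ truncated fits after seeing the cases does not close the gap. A capped one-step estimator attains the optimal rate when $\alpha$ is known, without knowledge of the overlap.

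**Key words:** Case–control studies, propensity scores, inverse probability of treatment weighting, weak overlap, minimax lower bounds

## Introduction

Propensity score methods for case–control (CC) studies rest on the fact that suitably sampled controls have the same conditional exposure distribution as the source population [1,2]. Liu et al. [3] call this control exchangeability and use it for three estimators of marginal risk ratios. Two of them, inverse probability of treatment weighting (IPTW) and two-stage radius matching, construct weights from the controls and transfer them to the cases. The third is the doubly robust one-step estimator of Jiang et al. [4], which also models the distribution of the cases.

The theory for the one-step estimator assumes that the sample probability of being a case, given exposure and covariates, is bounded away from one [4]. Liu et al. report that its variance is inflated when this overlap between cases and controls is poor, whereas that of IPTW is not. They introduce diagnostics for this overlap and suggest developing other weighting schemes. This raises the question of how far weights fit in the controls can be improved.

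Earlier results do not settle it. Work on weak overlap mainly concerns the two treatment arms of a prospective sample [5–7]. The semiparametric lower bounds in [8,9] apply to all estimators, so they do not isolate the cost of ignoring the cases. The closest ideas are that a rate-optimal curve estimator cannot be efficient for all bounded linear functionals at once [10], that pointwise bias and variance must be traded off [11], and that linear estimators can miss minimax rates [12]. Here, however, the weights may be arbitrary nonlinear functions of the controls. They need not estimate any curve well or have any moments.

In this paper, we find the minimax rate in a nonparametric model that allows weak overlap between cases and controls. We then find the best rate attainable by control-fitted weights, which is our main result. The two rates differ by a power of the sample size when overlap is sufficiently poor. Finally, we bound what can be recovered by using diagnostics to choose among fits.

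## Methodology

### Case–control design

Let $A$ be a binary exposure and $C\in[0,1]^d$ the confounders. We observe $N_0$ i.i.d. controls from a law $P$ of $(A,C)$ and, independently, $N_1$ i.i.d. cases from a law $Q$. The total is $N=N_0+N_1$, and $N_1/N_0$ stays in a fixed compact subset of $(0,\infty)$.

Write $p_a(x)$ for the joint control density at $(A,C)=(a,x)$. Under control exchangeability, $\pi_a=p_a/(p_0+p_1)$ is the population probability of exposure level $a$ given the confounders. Put $\nu_a=\mathbb E_Q\{\mathbb I(A=a)/\pi_a(C)\}$. The marginal risk ratio and the marginal risk ratio among the treated are identified as [1–3]

$$
\psi_{mRR}=\frac{\nu_1}{\nu_0},\qquad 
\psi_{mRRT}=\frac{Q(A=1)}{\nu_0-Q(A=0)} .
$$

All results hold for either parameter, which we denote by $\psi$.

### Overlap between cases and controls

Fix $\alpha>0$, $\gamma\in(0,1]$, $K>1$, $L\ge1$ and $\epsilon\in(0,1/4]$, and put $s=\alpha/d$. The model $\mathcal M$ consists of the pairs $(P,Q)$ satisfying three conditions:

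1. Each $p_a$ takes values in $[\epsilon,1/\epsilon]$ and has $\alpha$-Hölder norm at most $L$.
2. $Q(A=a)\ge\epsilon$ for $a=0,1$.
3. For every measurable $B\subseteq[0,1]^d$,

$$
Q(C\in B)\le K\,P(C\in B)^\gamma . \tag{1}
$$

Condition (1) says that no risk score based on $C$ has an ROC curve above $v\mapsto Kv^\gamma$. When $\gamma=1$, the ratio $\Lambda$ of the case and control covariate densities is bounded, as in [4]. When $\gamma<1$, taking $B=\{\Lambda>t\}$ gives $P(\Lambda>t)\le(K/t)^{1/(1-\gamma)}$. The second moment of $\Lambda$, which enters the efficiency bound, is therefore guaranteed to be finite only when $\gamma>1/2$.

We impose no smoothness on the outcome risk, since freedom from outcome modelling is a main reason to use propensity scores. Each pair used in our lower bounds has bounded $dQ/dP$. It therefore arises from a population with law $P$ and risk proportional to $dQ/dP$, and control exchangeability holds exactly under case–cohort sampling.

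Constants implicit in $\lesssim$ and $\asymp$ depend only on the model constants and the range of $N_1/N_0$. All bounds are for sufficiently large $N$.

### Estimators

#### *Control-fitted weighting*

We call an estimator **control-fitted** if it has the form

$$
\hat\psi=\frac{\sum_{i\in\text{cases}}A_i\,w_1(C_i)}{\sum_{i\in\text{cases}}(1-A_i)\,w_0(C_i)}, \tag{2}
$$

where $w_0$ and $w_1$ are measurable real functions constructed from the controls and independent randomization. They may be negative or unbounded.

This class contains IPTW with any learner, including any truncation or calibration based on the controls. It contains balancing weights fit in the controls and extended to the cases. It also contains the two-stage matching estimator of [3] when its radii are fixed or computed from the controls, because a donated weight then depends only on the controls and that case's covariates.

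#### *Capped one-step estimation*

For a perfect $d$th power $k$, divide $[0,1]^d$ into congruent cubic cells $B_1,\dots,B_k$. Let $\Pi_k(x,x')$ be the kernel of the $L^2$ projection onto functions that are polynomials of degree less than $\alpha$ on each cell. Averaging $\mathbb I(A=a)\Pi_k(x,C)$ over controls estimates $p_a(x)$. Put

$$
k_*=\lceil N^{1/(2\alpha+d)}\rceil^{d},\qquad \rho=k_*^{-s}\asymp N^{-s/(2s+1)}.
$$

Split the controls into halves. From the first half, estimate $p=(p_0,p_1)$ with $k_*$ cells and clip each coordinate to $[\epsilon,1/\epsilon]$, obtaining $\tilde p$. From the second half, estimate $p$ with $k$ cells and no clipping, obtaining $\hat p$. With $G_a(p)=(p_0+p_1)/p_a$, define

$$
\hat w_a(x)=G_a\{\tilde p(x)\}+\tau_j\,\nabla G_a\{\tilde p(x)\}\cdot\{\hat p(x)-\tilde p(x)\},\qquad x\in B_j, \tag{3}
$$

where $\tau_j\in[0,1]$. In (2), use $(w_1,w_0)=(\hat w_1,\hat w_0)$ for $\psi_{mRR}$ and $(1,\hat w_0-1)$ for $\psi_{mRRT}$. Taking every $\tau_j=1$ gives a control-fitted estimator.

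The **capped estimator** instead weakens the correction in cells that contain many cases. Take $k=k_*^2$, let $\hat Q_j$ be the fraction of cases in $B_j$, and let $\hat\ell\in[0,1]$ be the smallest minimizer of

$$
\Omega(\ell)=\rho\sum_j(\hat Q_j-\ell)_+ +\Big\{\frac kN\sum_j\min(\hat Q_j,\ell)^2\Big\}^{1/2}. \tag{4}
$$

Set $\tau_j=\min(1,\hat\ell/\hat Q_j)$, with $\tau_j=1$ in cells without cases. This estimator uses neither $\gamma$ nor $K$.

For $\alpha\le1$, it is a sample-split version of the one-step estimator in [3,4], with an undersmoothed and capped histogram estimate of the odds of being a case. Undersmoothing with separate samples [13] and truncating density ratios [14] are established devices.

### Minimax rates

Define

$$
R_N=\inf_{\hat\psi}\ \sup_{(P,Q)\in\mathcal M}\mathbb E\min(1,|\hat\psi-\psi|),
$$

and let $R_N^{ctrl}$ be the same infimum restricted to control-fitted estimators. An undefined ratio incurs loss one. Because the loss is bounded, the lower bounds cannot be attributed to rare extreme estimates.

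**Theorem 1 (all estimators).** *In the model $\mathcal M$,*

$$
R_N\asymp
\begin{cases}
N^{-(s+\min\{s,\gamma\})/(2s+1)}, & \gamma<1/2,\\
N^{-2s/(2s+1)}+(\log N/N)^{1/2}, & \gamma=1/2,\\
N^{-2s/(2s+1)}+N^{-1/2}, & \gamma>1/2.
\end{cases}
$$

*The capped estimator attains this rate for every $\gamma$.*

The proof is in Appendices A and B. The term $N^{-2s/(2s+1)}$ is the two-sample counterpart of the rate of Robins et al. [8] when one nuisance function has no smoothness.

**Theorem 2 (control-fitted estimators).** *In the model $\mathcal M$,*

$$
R_N^{ctrl}\asymp
\begin{cases}
N^{-s/(2s+1-2\gamma)}, & \gamma<1/2,\ \gamma\le s,\\
N^{-\gamma}+N^{-2s/(2s+1)}, & s<\gamma<1/2,\\
R_N, & \gamma\ge1/2.
\end{cases}
$$

*Consequently, $R_N^{ctrl}/R_N$ grows as a positive power of $N$ if*

$$
\gamma<\min\Big\{\frac12,\frac{2s}{2s+1}\Big\}, \tag{5}
$$

*and it is bounded otherwise.*

The proof is in Appendices A, C and D. The lower bound holds even when the control covariates are known to be uniform and the weights are tuned with knowledge of $\alpha$, $\gamma$ and $K$.

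The gap comes from two competing demands. If the outcome risk follows small fluctuations of the propensity score, the weights must be undersmoothed to avoid bias. If a small region holds many cases, the weights must be smoothed there to avoid noise. The controls do not reveal where such regions lie, while the capped estimator locates them from the cases.

### Diagnostic procedures

In practice, an analyst may inspect overlap and balance before choosing a learner, a truncation level or a matching radius. This lets the cases influence the weights. The next result limits the possible gain.

**Theorem 3 (choosing among fits).** *Let $\gamma<1/2$. Suppose that $J=J_N$ control-fitted pairs satisfy $w_1\ge1$ and $|w_0|\le W_N$, for a deterministic sequence $W_N=N^{o(1)}$. Let $\hat\psi$ be one of the resulting $J$ estimates, selected by any rule that uses all the data. Then*

$$
\sup_{(P,Q)\in\mathcal M}\mathbb E\min(1,|\hat\psi-\psi|)\gtrsim\max\{R_N^{ctrl}/J,\ R_N\}.
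$$

The proof is in Appendix E. In particular, searching over $N^{o(1)}$ truncated fits cannot improve the exponent.

The distributions responsible for the gap also look harmless in the usual summaries. Their true propensity scores converge uniformly to $1/2$, and every fixed covariate moment has the same limit in all four exposure–outcome groups (Appendix D).

By comparison, the observable quantity $\Omega(\hat\ell)$ does control the error. Under conditions 1 and 2 alone, Lemma 1 below shows that the capped estimator has risk $\lesssim N^{-1/2}+\rho^2+\mathbb E\,\Omega(\hat\ell)$.

## Illustration

Table 1 evaluates Theorems 1 and 2 for Lipschitz control densities.

**Table 1.** Minimax rates when $\alpha=1$.

| Confounders $d$ | Overlap exponent $\gamma$ | All estimators | Control-fitted estimators |
|---|---|---|---|
| 2 | 3/4 | $N^{-1/2}$ | $N^{-1/2}$ |
| 4 | 2/5 | $N^{-1/3}$ | $N^{-1/3}$ |
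| 1 | 1/4 | $N^{-5/12}$ | $N^{-2/5}$ |
| 3 | 1/3 | $N^{-2/5}$ | $N^{-1/3}$ |
| 4 | 1/4 | $N^{-1/3}$ | $N^{-1/4}$ |
| 10 | 1/10 | $N^{-1/6}$ | $N^{-1/10}$ |

When $s=\gamma<1/2$, control-fitted weighting needs of order $N^{2/(1+2\gamma)}$ participants to match the worst-case accuracy that the capped estimator achieves with $N$. This exponent approaches two as $\gamma$ decreases.

## Discussion

In this model, fitting weights in the controls alone costs nothing in rate when overlap is good. Under (5), no choice of learner, matching algorithm or balancing criterion within the class (2) attains the optimal rate. The instability of the one-step estimator under poor overlap is therefore a reason to cap its correction using the cases. Replacing it by control-fitted weighting gives up a power of $N$.

These are worst-case results for a nonparametric model. They do not apply to a correctly specified parametric propensity score, which can be extrapolated. The least favourable distributions change with $N$, and their growing density ratios correspond to increasingly rare outcomes. The upper bounds use known smoothness of the joint control density, which is more than smoothness of the propensity score.

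Theorem 3 covers finite lists of fits. It does not cover a matching radius that varies continuously with the cases, such as the radius in [3] based on a pooled standard deviation. We have not studied finite-sample performance or confidence intervals.

# Appendix

## A. Proof of the upper bounds

Let $\hat\nu_a$ be the case average of $\mathbb I(A=a)\hat w_a(C)$. The numerator and denominator of each parameter are bounded above and away from zero. Hence the loss is at most a constant times the sum of the absolute errors in $\hat\nu_0$, $\hat\nu_1$ and the treated fraction of cases. The last error has expectation $\lesssim N^{-1/2}$, so it suffices to study $\hat\nu_a$. Write $Q_j=Q(C\in B_j)$.

**Lemma 1.** *Assume condition 1. For any $k$, any $\tau_j\in[0,1]$ determined by the cases, and any fixed set $H$ of cells,*

$$
\mathbb E|\hat\nu_a-\nu_a|\lesssim N^{-1/2}+\rho^2+k^{-s}+\sum_{j\in H}Q_j
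+\mathbb E\Big[\rho\sum_j(1-\tau_j)\hat Q_j+\Big\{\frac kN\sum_{j\notin H}\tau_j^2\hat Q_j^2\Big\}^{1/2}\Big].
$$

*Proof.* The kernel $\Pi_k(x,x')$ vanishes unless $x$ and $x'$ share a cell, and it is bounded by a constant times $k$. It reproduces Taylor polynomials, so $\|\Pi_kp-p\|_\infty\lesssim k^{-s}$. Since clipping does not increase the error,

$$
\sup_x\mathbb E|\tilde p(x)-p(x)|^2\lesssim k_*^{-2s}+k_*/N\lesssim\rho^2 .
$$

The function $G_a$ has bounded first and second derivatives on $[\epsilon,1/\epsilon]^2$. With $g=\nabla G_a(\tilde p)$, on $B_j$ we therefore have

$$
\hat w_a-G_a(p)=O(|\tilde p-p|^2)-(1-\tau_j)\,g\cdot(p-\tilde p)+\tau_j\,g\cdot(\Pi_kp-p)+\tau_j\,g\cdot(\hat p-\Pi_kp).
$$

Multiply by $\mathbb I(A=a)$, average over the cases, and condition on the cases. The first three terms have expected absolute values of order at most $\rho^2$, $\rho\sum_j(1-\tau_j)\hat Q_j$ and $k^{-s}$.

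Given also $\tilde p$, the fourth term is a centred average of i.i.d. contributions from the second half of the controls. Before centring, a control in $B_j$ contributes $O(k\tau_j\hat Q_j)$, and a control falls in $B_j$ with probability $O(1/k)$. Bounding the cells in $H$ by the first absolute moment and the others by the variance gives

$$
\sum_{j\in H}\hat Q_j+\Big\{\frac kN\sum_{j\notin H}\tau_j^2\hat Q_j^2\Big\}^{1/2},
$$

up to a constant. Finally, the case average of $\mathbb I(A=a)G_a\{p(C)\}$ has mean $\nu_a$ and variance $O(1/N)$. ∎

Order the cells so that $Q_1\ge Q_2\ge\cdots$. By (1),

$$
\sum_{j\le h}Q_j\lesssim(h/k)^\gamma,\qquad Q_j\lesssim j^{\gamma-1}k^{-\gamma}. \tag{6}
$$

Also $\sum_j\operatorname{var}(\hat Q_j)\le1/N_1$. For $\gamma<1/2$ and integer $h\ge0$, it follows that

$$
\mathbb E\sum_{j>h}\hat Q_j^2\lesssim k^{-2\gamma}\max(h,1)^{2\gamma-1}+N^{-1}. \tag{7}
$$

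When $k=k_*^2$, we will use $k^{-s}=\rho^2$ and $\sqrt k/N\asymp\rho^2$.

*Both estimators, $\gamma\ge1/2$.* Take $k=k_*^2$ and $H=\varnothing$. By (6), $k\sum_jQ_j^2$ is $O(1)$ for $\gamma>1/2$ and $O(\log N)$ for $\gamma=1/2$. Lemma 1 with $\tau_j=1$ gives the stated rates for a control-fitted estimator. The capped estimator satisfies the same bound because $\Omega(\hat\ell)\le\Omega(1)$.

*Control-fitted weights, $\gamma<1/2$ and $\gamma\le s$.* Take $\tau_j=1$, $H=\varnothing$ and $k\asymp N^{1/(2s+1-2\gamma)}\lesssim N$. By Lemma 1 and (7), the risk is

$$
\lesssim N^{-1/2}+\rho^2+k^{-s}+(k^{1-2\gamma}/N)^{1/2}\lesssim N^{-s/(2s+1-2\gamma)} .
$$

*Control-fitted weights, $s<\gamma<1/2$.* Take $\tau_j=1$, $k=k_*^2\ge N$ and $H=\{1,\dots,\lceil k/N\rceil\}$. By (6), $\sum_{j\in H}Q_j\lesssim N^{-\gamma}$. By (7), the square-root term in Lemma 1 has expectation $\lesssim N^{-\gamma}+\sqrt k/N$. The risk is therefore $\lesssim N^{-\gamma}+\rho^2$.

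*Capped estimator, $\gamma<1/2$.* With $H=\varnothing$, the bracket in Lemma 1 equals $\Omega(\hat\ell)$. It suffices to bound $\mathbb E\,\Omega(\ell)$ at one deterministic $\ell$.

Put $\beta=\min(s,\gamma)$, and note that (1), (6) and (7) also hold with $\beta$ in place of $\gamma$. Choose $\ell\asymp k_*^{-1-\beta}$ so that $Q_j\le\ell/2$ for all $j>k_*$. For these $j$,

$$
(\hat Q_j-\ell)_+\le(\hat Q_j-Q_j)^2/(2\ell).
$$

Treating $j\le k_*$ and $j>k_*$ separately, and using $N\asymp k_*^{1+2s}$, gives

$$
\mathbb E\sum_j(\hat Q_j-\ell)_+\lesssim k_*^{-\beta}+(N\ell)^{-1}\lesssim k_*^{-\beta},
$$

$$
\mathbb E\sum_j\min(\hat Q_j,\ell)^2\lesssim k_*\ell^2+k_*^{-1-2\beta}+N^{-1}\lesssim k_*^{-1-2\beta}.
$$

Since $k/N\asymp k_*^{1-2s}$, we obtain $\mathbb E\,\Omega(\ell)\lesssim k_*^{-s-\beta}$. This also dominates the remaining terms in Lemma 1. ∎

## B. Proof of the lower bound for all estimators

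### B.1 A family of distributions

Write $|B|$ for Lebesgue measure. Fix a nonzero smooth function $\varphi$ with compact support in $(0,1)^d$ and $|\varphi|\le1$, which changes sign under the reflection $x_1\mapsto1-x_1$. Let $\varphi_j$ be its copy on $B_j$, rescaled in its argument only. Then $\int\varphi_j=0$.

Put $\delta=c_0k^{-s}$ and $b=\gamma\min(K-1,1)/100$. For coefficients $|t_j|\le\delta$, define the control densities and exposure odds by

$$
u=\sum_jt_j\varphi_j,\qquad p_1=\frac{1+u}2,\qquad p_0=\frac{1-u}2,\qquad o=\frac{1+u}{1-u}.
$$

The control covariates are uniform. The Hölder norm of $u$ is $O(c_0)$, so condition 1 holds for a sufficiently small constant $c_0\le1/4$.

Each case is treated with probability $1/2$. Treated cases have uniform covariates, and untreated cases have a density $f$ to be specified. Condition (1) holds whenever $\int_Bf\le K|B|^\gamma$ for all $B$.

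Let $\theta=\int fo$ and $\bar o=\int o$. By reflection, $\int_{B_j}o$ does not depend on the sign of $t_j$, and $\int 1/o=\bar o\ge1$. Thus

$$
\frac1{\psi_{mRRT}}=\theta,\qquad \frac1{\psi_{mRR}}=\frac{1+\theta}{1+\bar o}, \tag{8}
$$

and both parameters are $1+O(\delta)$. Moreover,

$$
\int\varphi_jo=\frac{\Delta(t_j)}k,\qquad \Delta(t)=\int\frac{2t\varphi^2}{1-t\varphi}. \tag{9}
$$

The function $\Delta$ is odd, and $\Delta(t)\asymp t$ on $[0,1/2]$.

We use Le Cam's method [15]. If two priors have parameter values separated by $t\le1$, and their data distributions have bounded Kullback–Leibler or $\chi^2$ divergence, then the minimax risk is $\gtrsim t$.

### B.2 Concentrated cases

Take $k=k_*$, $\lambda_j=bj^{\gamma-1}k^{-\gamma}$, and

$$
f=1-\sum_j\lambda_j+\sum_jk\lambda_j(\mathbb I_{B_j}+\varphi_j).
$$

This is a density because $\sum_j\lambda_j\le b/\gamma<1$. The decreasing rearrangement of $\sum_jk\lambda_j\mathbb I_{B_j}$ is at most $bv^{\gamma-1}$ at $v\in(0,1)$. Hence $\int_Bf\le|B|+(2b/\gamma)|B|^\gamma\le K|B|^\gamma$.

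Compare the two control laws given by $t=\pm\delta\lambda/\|\lambda\|_2$. The case law is the same under both, and the Kullback–Leibler divergence of the data is $\lesssim N\delta^2/k\lesssim1$. The value of $\bar o$ is also the same. By (9), the values of $\theta$ differ by an amount of order

$$
\delta\|\lambda\|_2\asymp k_*^{-s-\gamma}\Big(\sum_{j\le k_*}j^{2\gamma-2}\Big)^{1/2}.
$$

This gives the lower bounds $N^{-(s+\gamma)/(2s+1)}$, $(\log N/N)^{1/2}$ and $N^{-1/2}$ for $\gamma<1/2$, $\gamma=1/2$ and $\gamma>1/2$, respectively.

### B.3 Rough outcome risk

Take $k=k_*^2$, independent uniform signs $\sigma_j$, and $f=1+b\sum_j\sigma_j\varphi_j$. Compare the null prior $t_j=0$ with the alternative $t_j=\delta\sigma_j$. Under the null, $\psi=1$. Under the alternative, $\theta=\bar o+b\Delta(\delta)$, so (8) gives a separation of order at least $\delta\asymp\rho^2$.

The marginal law of the cases is the same under both priors. Given the cases, the signs are independent, with means $m_j$ that vanish in cells without cases. Hence $\sum_jm_j^2\le N$.

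The likelihood ratio of one control relative to the null is $1+(2A-1)u(C)$. Let $\sigma'$ be a conditionally independent copy of $\sigma$, and put $\eta=N_0\delta^2k^{-1}\int\varphi^2$. Conditionally on the cases, Hoeffding's lemma gives

$$
1+\chi^2=\mathbb E\Big(1+\frac\eta{N_0}\sum_j\sigma_j\sigma_j'\Big)^{N_0}
\le\exp\Big(\eta\sum_jm_j^2+\frac{k\eta^2}2\Big)\le\exp(2N^2\delta^2/k)\le e^{2c_0^2}.
$$

Averaging over the cases proves $R_N\gtrsim\rho^2$. Together with B.2 and Appendix A, this proves Theorem 1. ∎

## C. Two auxiliary lemmas

The first lemma shows that a sum with heavy-tailed coefficients cannot concentrate. Its proof uses Hölder's inequality on characteristic functions, following Ball [16].

**Lemma 2.** *Let $1<r<2$, and let $Z_j$ be independent with $\mathbb P(Z_j>z)=(1+z)^{-r}$ for $z\ge0$. For every nonzero finite vector $v$, the sum $\sum_jv_jZ_j$ has a density bounded by $M_r/\|v\|_r$, where $M_r$ depends only on $r$.*

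*Proof.* Let $\phi$ be the characteristic function of $Z_1$. For $0<|t|\le1$, the event $\{Z_2\le1,\ 2/|t|\le Z_1\le3/|t|\}$ has probability $\gtrsim|t|^r$. On this event, $|t|(Z_1-Z_2)\in[1,3]$. Therefore

$$
1-|\phi(t)|^2=\mathbb E[1-\cos\{t(Z_1-Z_2)\}]\gtrsim|t|^r .
$$

Since $Z_1$ has a bounded density, $\int|\phi|^2<\infty$ and $\sup_{|t|\ge1}|\phi(t)|<1$. These facts give $\int|\phi|^h\lesssim h^{-1/r}$ for all $h\ge2$.

Normalize $\|v\|_r=1$ and discard zero coordinates. If some $|v_j|^r>1/2$, that summand has density at most $r2^{1/r}$, and so does the sum. Otherwise, $h_j=|v_j|^{-r}\ge2$ and $\sum_j1/h_j=1$. Hölder's inequality gives

$$
\int\prod_j|\phi(v_jt)|\,dt\le\prod_j\Big(h_j^{1/r}\int|\phi|^{h_j}\Big)^{1/h_j}\lesssim1 .
$$

Fourier inversion completes the proof. ∎

The second lemma replaces an accurate sample mean by an accurate expectation, without assuming that any moment exists.

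**Lemma 3.** *Let $X_1,\dots,X_n$ be i.i.d. real variables with average $\bar X$. Suppose that $|\theta|\le2$, $0<t\le1/4$, $nt^2\ge1$ and $\mathbb P(|\bar X-\theta|>t)\le1/8$. Then*

$$
\Big|\mathbb E\Big\{4nt\sin\Big(\frac{X_1}{4nt}\Big)\Big\}-\theta\Big|\le7t .
$$

*Proof.* Put $\lambda=1/(4t)\ge1$ and $\phi(v)=\mathbb Ee^{iv(X_1-\theta)/n}$. For $0\le v\le\lambda$,

$$
|\phi(v)^n-1|\le vt+2/8\le1/2 .
$$

The principal logarithm $\zeta(v)$ of $\phi(v)^n$ is thus continuous, with $|\zeta(v)|\le1$. The function $\phi(v)e^{-\zeta(v)/n}$ is continuous, takes values in the $n$th roots of unity, and equals one at zero. It is therefore identically one.

It follows that $\mathbb Ee^{i\lambda X_1/n}=e^z$, where $z=\{i\lambda\theta+\zeta(\lambda)\}/n$ and $|z|\le3\lambda/n\le1$. Use $|e^z-1-z|\le|z|^2$, take imaginary parts, and multiply by $n/\lambda$. The error is at most $1/\lambda+9\lambda/n\le7t$. ∎

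## D. Proof of the lower bound for control-fitted estimators

For $\gamma\ge1/2$, the bound follows from Theorem 1. Suppose that $\gamma<1/2$, and let $r=1/(1-\gamma)\in(1,2)$, with conjugate exponent $r'=1/\gamma$.

### D.1 The prior

Let $k$ be the smallest perfect $d$th power that is at least $\max\{N^{\gamma/s},N^{1/(2s+1-2\gamma)}\}$. With $\delta=c_0k^{-s}$,

$$
\delta\asymp N^{-\max\{\gamma,\ s/(2s+1-2\gamma)\}},\qquad N\delta^{r'}\le1,\qquad N\delta^2/k\le k^{-2\gamma}. \tag{10}
$$

In particular, $N\delta^2\to\infty$.

Draw uniform signs $\sigma_j$, a uniform variable $U$ on $[0,1]$, and variables $Z_j^+,Z_j^-$ distributed as in Lemma 2, all independently. In the family of B.1, take $t_j=\delta\sigma_j$ and $f=g/\int g$, where

$$
g=1+bU\sum_j\sigma_j\varphi_j+\frac b2\sum_{j}\sum_{\pm}Z_j^\pm(\mathbb I_{B_j}\pm\varphi_j). \tag{11}
$$

The second term aligns the cases with the propensity score. The third places concentrations of cases at locations that are independent of the controls. Testing a linear map against heavy-tailed random coefficients is an idea from factorization theory [17].

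We have $g>0$ and $\int g\ge1$. To check overlap, we use Daniels' inequality [18]: the empirical distribution function $F$ of i.i.d. uniform variables on $[0,1]$ satisfies $\mathbb P\{\sup_vF(v)/v>h\}\le1/h$ for $h\ge1$.

Apply it with $h=40$ to the uniform variables $(1+Z_j^\pm)^{-r}$, separately for each sign. On an event $\mathcal E_1$ of probability at least $0.95$, the $j$th largest $Z$ in each family is at most $(40k/j)^{1-\gamma}$, for every $j$. Rearrangement then gives

$$
\int_Bg\le(1+b+80b/\gamma)|B|^\gamma\le K|B|^\gamma .
$$

Thus, on $\mathcal E_1$, the law belongs to $\mathcal M$ and $\int g\le K$.

For any fixed Lipschitz function $h$, we have $\int h\varphi_j=O(k^{-1-1/d})$. Since $\mathbb EZ_j^\pm<\infty$, the weak law of large numbers gives $\int hf\to\int h$ in probability. Together with $\|u\|_\infty\le\delta\to0$, this verifies the statement about covariate moments in the main text.

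### D.2 What the controls reveal

Let $\mathcal D$ consist of the controls, any randomization, the exposures of all cases, and the covariates of the treated cases. Of these, only the controls have a law that depends on the prior draw, and it depends only on $\sigma$.

The control likelihood factorizes over cells. Given $\mathcal D$, the signs are therefore independent, with means $m_j=\tanh(T_j/2)$, where

$$
T_j=\sum_{i\in\text{controls}}\log\frac{1+(2A_i-1)\delta\varphi_j(C_i)}{1-(2A_i-1)\delta\varphi_j(C_i)} .
$$

Given $\sigma$, the summands are i.i.d. They are $O(\delta)$, vanish outside $B_j$, and have mean $O(\delta^2/k)$.

Rosenthal's inequality [19] states that, for independent centred $\xi_i$ and $r'\ge2$,

$$
\mathbb E\Big|\sum_i\xi_i\Big|^{r'}\lesssim\Big(\sum_i\mathbb E\xi_i^2\Big)^{r'/2}+\sum_i\mathbb E|\xi_i|^{r'} .
$$

Combining it with (10) gives

$$
\mathbb E|T_j|^{r'}\lesssim(N\delta^2/k)^{r'}+(N\delta^2/k)^{r'/2}+N\delta^{r'}/k\lesssim1/k .
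$$

Hence $\mathbb E\|m\|_{r'}^{r'}\lesssim1$. For a constant $M$, the event $\mathcal E_2=\{\|m\|_{r'}\le M\}$ has probability at least $0.95$. Put $\mathcal E=\mathcal E_1\cap\mathcal E_2$, so that $\mathbb P(\mathcal E)\ge0.9$.

### D.3 A bound for every weight function

**Lemma 4.** *For every integrable function $w$ determined by $\mathcal D$ and every $t>0$,*

$$
\mathbb P\Big(\mathcal E,\ \Big|\int fw-\theta\Big|\le t\Big)\lesssim\frac t\delta+\exp(-k^{2\gamma}/128).
$$

*Proof.* Condition on a value of $\mathcal D$ in $\mathcal E_2$. On $\mathcal E_1$, the inequality $|\int fw-\theta|\le t$ implies $|X|\le Kt$, where $X=\int g(w-o)$. We bound the probability of the latter event.

Write $\Delta=\Delta(\delta)\asymp\delta$ and $y_j=\int\varphi_jw$. The vector $y$ is fixed by the conditioning. By (9),

$$
e_j:=\int\varphi_j(w-o)=y_j-\frac{\sigma_j\Delta}k,\qquad S:=\sum_j\sigma_je_j=\sum_j\sigma_jy_j-\Delta .
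$$

With $h_j=\int_{B_j}(w-o)$, equation (11) gives

$$
X=\int(w-o)+bUS+\frac b2\sum_j\sum_\pm Z_j^\pm(h_j\pm e_j).
$$

Given also $\sigma$, the variables $U$ and $Z_j^\pm$ are independent and retain their prior laws. Note that $\max_\pm|h_j\pm e_j|\ge|e_j|$. Using either the density of $U$ or Lemma 2, we obtain

$$
\mathbb P(|X|\le Kt\mid\mathcal D,\sigma)\lesssim\frac t{\max(|S|,\|e\|_r)} . \tag{12}
$$

Put $V=\|y\|_r$. Since $\|\sigma/k\|_r=k^{-\gamma}$, we have $\|e\|_r\ge V-\Delta k^{-\gamma}$. If $V\ge\Delta/(4M)$, then $\|e\|_r\gtrsim\delta$ for large $N$, and (12) proves the claim.

Suppose instead that $V<\Delta/(4M)$. By Hölder's inequality, $|\sum_jm_jy_j|\le\Delta/4$. Since $\|y\|_2\le V$, Hoeffding's inequality gives

$$
\mathbb P(|S|<\Delta/2\mid\mathcal D)\le\exp\{-\Delta^2/(32V^2)\}, \tag{13}
$$

where the right side is zero if $V=0$. By (12), the event $|S|\ge\Delta/2$ contributes $O(t/\delta)$. For its complement there are two possibilities:

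- If $V<2\Delta k^{-\gamma}$, then (13) is at most $\exp(-k^{2\gamma}/128)$.
- Otherwise, $\|e\|_r\ge V/2$. By (12) and (13), the contribution is $\lesssim(t/V)\exp\{-\Delta^2/(32V^2)\}\lesssim t/\Delta$. ∎

### D.4 Completion of the proof

Consider any estimator of the form (2). Let $n$ be the number of untreated cases and $D$ the numerator in (2). Define

$$
w=\frac{nw_0}{D}\quad\text{for }\psi_{mRRT},\qquad w=(1+\bar o)\frac{nw_0}{D}-1\quad\text{for }\psi_{mRR}, \tag{14}
$$

with $w=0$ if $D=0$. Since $\bar o$ is constant under the prior, $w$ is determined by $\mathcal D$.

Let $\bar w$ be the average of $w$ over the untreated cases. By (8), there is a constant $M_1$ such that, for $t\le1/4$,

$$
|\hat\psi-\psi|\le t\quad\Longrightarrow\quad|\bar w-\theta|\le M_1t . \tag{15}
$$

Take $t=c_1\delta$ for a constant $c_1>0$, and suppose that the maximum risk is at most $t/100$. Then $\mathbb P(|\hat\psi-\psi|>t)\le0.01$ under every law in $\mathcal M$, counting an undefined estimate as a failure. By Markov's inequality, the conditional failure probability given $\mathcal D$ exceeds $1/8$ with probability at most $0.08$.

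Given the law and $\mathcal D$, the untreated cases are i.i.d. with density $f$. Also $n\ge N_1/3$ with probability tending to one, and then $n(M_1t)^2\ge1$ for large $N$. For $n\ge1$, define the bounded function

$$
w^\circ=4nM_1t\,\sin\{w/(4nM_1t)\},
$$

and put $w^\circ=0$ if $n=0$. It is again determined by $\mathcal D$. By (15) and Lemma 3,

$$
\mathbb P\Big(\mathcal E,\ \Big|\int fw^\circ-\theta\Big|\le7M_1t\Big)\ge0.82-o(1).
$$

Lemma 4 bounds the same probability by $O(c_1)+o(1)$. This is a contradiction when $c_1$ is sufficiently small, so $R_N^{ctrl}\gtrsim\delta$.

The maximum in (10) equals $s/(2s+1-2\gamma)$ when $\gamma\le s$, and it equals $\gamma$ otherwise. Combining this with $R_N^{ctrl}\ge R_N\gtrsim\rho^2$ and Appendix A gives the rates in Theorem 2.

It remains to check (5). When $\gamma<1/2$ and $\gamma\le s$, condition (5) holds and

$$
\frac{s+\gamma}{2s+1}-\frac s{2s+1-2\gamma}=\frac{\gamma(1-2\gamma)}{(2s+1)(2s+1-2\gamma)}>0 .
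$$

When $s<\gamma<1/2$, the exponents differ exactly when $\gamma<2s/(2s+1)$. When $\gamma\ge1/2$, the rates agree. ∎

## E. Proof of the lower bound for a choice among fits

The risk is at least $R_N$ by definition, and $R_N^{ctrl}\lesssim\delta+R_N$ with $\delta$ as in (10). It therefore suffices to prove a lower bound of order $\delta/J$ when $\delta/J\ge R_N$. In that case, Theorem 1 implies $J\le N$ and $\delta/J\gtrsim N^{-1/2+\kappa}$ for some $\kappa>0$.

Use the prior of D.1, and transform each candidate as in (14) to obtain $w^{(1)},\dots,w^{(J)}$. With probability tending to one, each exposure group contains at least $N_1/3$ cases. Since $w_1\ge1$, all the transformed functions are then $O(W_N+1)$ in absolute value.

Put $t=c_1\delta/J$. Hoeffding's inequality and a union bound give

$$
\max_{l\le J}\Big|\bar w^{(l)}-\int fw^{(l)}\Big|\le t
$$

with probability tending to one. On this event, if the selected estimate is within $t$ of $\psi$, then (15) implies $|\int fw^{(l)}-\theta|\le(M_1+1)t$ for some $l$. Lemma 4 and another union bound yield

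$$
\mathbb P(\mathcal E,\ |\hat\psi-\psi|\le t)\lesssim c_1+N\exp(-k^{2\gamma}/128)+o(1).
$$

For small $c_1$ and large $N$, this probability is at most $0.4$. Since $\mathbb P(\mathcal E)\ge0.9$ and the law belongs to $\mathcal M$ on $\mathcal E$, the maximum risk is at least $t/2$. ∎
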